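# EXACT MULTIFACILITY MINIMAX LOCATION IN THE EUCLIDEAN PLANE IS AS HARD AS CONVEX QUADRATIC FEASIBILITY

Claude

*Autonomous unpublished manuscript*

**Abstract** The planar multifacility minimax location problem is studied with Euclidean distances and rational data. Deciding whether its optimal value is at most a given number is shown to be polynomial-time equivalent to deciding the feasibility of an arbitrary system of convex quadratic inequalities. Both problems are shown to be PosSLP-hard. This holds even with three old facilities in fixed positions, weights 0 and 1, no fixed costs and no distance bounds. In that special case an optimal placement of n new facilities can be unique and rational and yet require $2^{\Omega(\sqrt n)}$ bits.

## 1. Introduction

Let $z_1,\dots,z_m$ be the given positions of m old facilities in the plane, and let $z_{m+1},\dots,z_{m+n}$ be the unknown positions of n new ones. Each pair $j<k$ with $k>m$ has a weight $w_{jk}$, a fixed cost $g_{jk}$ and a distance bound $c_{jk}$. These are nonnegative rationals, except that $c_{jk}$ may be infinite. The old positions are rational, and $|\cdot|$ is the Euclidean norm. Problem (P1) is to minimize

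$$\max_{j,k}\ \{w_{jk}|z_j-z_k|+g_{jk}\} \tag{1.1}$$

subject to

$$|z_j-z_k|\le c_{jk}\quad\text{for all pairs.} \tag{1.2}$$

Its decision version asks whether a value of at most a given rational $\lambda$ can be achieved.

With rectilinear distances the problem is one of shortest paths. Dearing and Francis [4] gave a network solution, and Ichimori [10] obtained an exact algorithm with time bound $O(n\max(m\log m,n^3))$. Francis, Lowe and Ratliff [7] showed that shortest paths also settle the consistency of (1.2) for Tchebyshev distances and on trees. Erkut, Francis and Tamir [6] gave a strongly polynomial algorithm on trees.

With Euclidean distances, Megiddo [13] gave an efficient exact algorithm for the weighted single facility problem. Several facilities have been treated by iterative methods, such as that of Elzinga, Hearn and Randolph [5]. Without (1.2), the optimal value can be approximated within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ [9]. Since every constraint involves just two points of a plane, one may still hope for an exact method that exploits the network structure.

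This paper shows that, up to polynomial factors, the network structure gives no help. Reductions are polynomial-time many-one reductions in the bit model. We prove the following.

(i) The decision version of (P1) is equivalent to the feasibility problem for convex quadratic inequalities with rational coefficients in any number of variables.

(ii) Both problems are hard for PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer.

(iii) The optimal placement can be unique and rational and have $2^{\Omega(\sqrt n)}$ bits.

All three hold when the old facilities are $(0,0)$, $(4,0)$ and $(0,3)$, every weight is 0 or 1, and fixed costs and distance bounds are absent. By Allender et al. [1], a polynomial algorithm for this special case would therefore give one for every discrete decision problem solvable with polynomially many exact arithmetic operations and comparisons on rationals. Comparing sums of square roots is one such problem. Our results concern exact solution only, and they do not assert NP-hardness.

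The closest earlier result is due to Tarasov and Vyalyi [17], who proved semidefinite feasibility PosSLP-hard. Convex quadratic systems are a special case of that problem, and we know of no earlier result of this kind for them. Khachiyan's system $x_1\ge2$, $x_{k+1}\ge x_k^2$ has only exponentially long solutions (see [15]), but the cause is their magnitude, whereas the points in (iii) lie in a fixed triangle. Distance *equations* can simulate arithmetic, as is known from Kempe's linkages [11] and their successors [8, 16]. Those systems are not convex.

The main step is a network of upper bounds on distances that, in effect, squares a small angle. Repeating it holds facilities at doubly exponentially small offsets from given points. These offsets then serve as the constants, amplifiers and tolerances of a simulation.

Section 2 constructs the squaring network. Section 3 reduces convex quadratic systems to distance constraints, and Section 4 reduces PosSLP to convex quadratic systems. Section 5 derives the main theorems for the special case. Section 6 gives a numerical example.

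## 2. Reduction of (P1) and a Squaring Network

Fix $\lambda$. If $\lambda<g_{jk}$ for some pair, the answer is no. Otherwise, after replacing $c_{jk}$ by $\min\{c_{jk},(\lambda-g_{jk})/w_{jk}\}$ whenever $w_{jk}>0$, we are left with the following problem.

(P2) Decide whether a given system of constraints $|z_j-z_k|\le c_{jk}$ is feasible.

Identify the plane with $\mathbb C$, and call a point *rational* if both its coordinates are. A system (P2) is *taut* if it has exactly one feasible placement, and this placement is rational and meets every constraint with equality. The points occupied by facilities are then said to be *pinned*. A set of old facilities alone is a taut system.

The next lemma is the simplest case of Connelly's energy argument for spider webs [3].

**Lemma 2.1.** Let a rational point P lie in the convex hull of pinned points $P_1,\dots,P_r$, at positive rational distances from them. Adding a new facility z with the constraints $|z-P_j|\le|P-P_j|$ keeps the system taut and pins P.

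Proof: Write $P=\sum\mu_jP_j$ with $\mu_j\ge0$ and $\sum\mu_j=1$. Then

$$\sum\mu_j|z-P_j|^2=|z-P|^2+\sum\mu_j|P-P_j|^2 .$$

Hence the constraints hold exactly when $z=P$. Q.E.D.

Let $\omega$ be rational with $|\omega|=1$, and let $\rho$ be a positive integer. A *frame of size* $\rho$ *for* $\omega$ consists of the 32 points

$$a+\alpha\omega,\quad a+\alpha\bar\omega\qquad(a=\pm\rho\pm\rho i,\ \ \alpha=\pm2\pm2i).$$

**Lemma 2.2.** Suppose such a frame is pinned. Let a and $\alpha$ be rational, with $|\mathrm{Re}\,a|<\rho$, $|\mathrm{Im}\,a|<\rho$ and $|\alpha|<2$. Then $a+\alpha\omega$ can be pinned with 15 new facilities, and so can $a+\alpha\bar\omega$. The bounds used do not depend on $\omega$.

Proof: The point is an affine function of the four real coordinates of a and $\alpha$. Changing one coordinate by $\Delta$ moves the point by the distance $|\Delta|$. Interpolate one coordinate at a time by Lemma 2.1, using $8+4+2+1$ facilities. Q.E.D.

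Now let $\omega=e^{i\theta}$ with $|\theta|\le1/2$, and put $\tau=\tan(\theta/2)$, so that $\omega=(1+i\tau)/(1-i\tau)$. Define two numbers of modulus one by

$$p=-i\,\frac{1+(3+4i)\omega}{\omega+3-4i}=\frac{4-\tau+3i\tau}{4-\tau-3i\tau},\qquad q=\frac{7+\omega}{1+7\omega}=\frac{4-3i\tau}{4+3i\tau}.$$

With $H=16-4\tau+9\tau^2$, their product is $\omega'=pq=(H+3i\tau^2)/(H-3i\tau^2)$. Thus $\omega'=e^{i\psi(\theta)}$, where

$$\tan\frac{\psi(\theta)}2=\frac{3\tau^2}{16-4\tau+9\tau^2},\qquad \psi(\theta)=\frac3{32}\theta^2+O(|\theta|^3). \tag{2.1}$$

Moreover, $p+q-2=6i\tau^2(1+6i)/(H-3i\tau^2)$. The product can therefore be recovered from the sum:

$$p+q-2=(1+6i)(\omega'-1). \tag{2.2}$$

Put $t=\omega/(3-4i)$, $\beta=(24+7i)/25$, $c_1=(4-3i)/25$ and $c_2=4-3i$. Clearing denominators in the definitions of p and q gives

$$\begin{aligned}p+pt&=c_1+\beta\omega,&\quad p+p/t&=c_2-i\bar\omega,\\ q+7\omega q&=7+\omega,& q+\bar\omega q/7&=1/7+\bar\omega .\end{aligned} \tag{2.3}$$

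Each identity describes a crossed parallelogram, the basic part of Kempe's linkages [11]. We combine them so that upper bounds on the side lengths suffice.

**Lemma 2.3.** Let $\omega$ be rational with $0<\theta\le1/2$. If a frame of size $\rho+20$ for $\omega$ is pinned, then a frame of size $\rho$ for $\omega'$ can be pinned with $O(1)$ new facilities. The bounds used do not depend on $\omega$. They are $O(\rho)$, and their denominators divide an absolute constant.

Proof: We first describe how to pin $p+q$. In the table below, (2.3) shows that the listed vectors lead from each point to its neighbors.

| Point | Neighbors | Vectors |
|---|---|---|
| $c+q$, for $c=0,c_1,c_2$ | $c$; $\ c+7+\omega$; $\ c+1/7+\bar\omega$ | $-q$; $\ 7\omega q$; $\ \bar\omega q/7$ |
| $Z_1=c_1+q+\beta\omega$ | $c_1+\beta\omega$; $\ c_1+q$; $\ c_1+7+(1+\beta)\omega$ | $-q$; $\ -\beta\omega$; $\ 7\omega q$ |
| $Z_2=c_2+q-i\bar\omega$ | $c_2-i\bar\omega$; $\ c_2+q$; $\ c_2+1/7+(1-i)\bar\omega$ | $-q$; $\ i\bar\omega$; $\ \bar\omega q/7$ |
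| $p+q$ | $q$; $\ Z_1$; $\ Z_2$ | $-p$; $\ pt$; $\ p/t$ |

Every vector has length 1, 5, 1/5, 7 or 1/7. Put

$$\varphi=-\arg q\in(0,\theta),\qquad b=\arg\beta\in(0,0.3),\qquad \chi=\arg t\in(0.9,1.43).$$

In the four rows, the angles between cyclically consecutive vectors are

$$\begin{array}{lll}2\theta,&\pi-\theta,&\pi-\theta;\\ \pi-\theta,&b+\theta+\varphi,&\pi-b-\varphi;\\ \pi-\theta,&\pi/2+\varphi,&\pi/2+\theta-\varphi;\\ 2\chi,&\pi-\chi,&\pi-\chi.\end{array}$$

All lie in $(0,\pi)$, so each point is in the convex hull of its neighbors. By Lemma 2.1 the rows can be pinned in order, once the neighbors not involving q are pinned. Call these neighbors the *inputs*. Each has the form $a_0+\alpha_0\omega$ or $a_0+\alpha_0\bar\omega$, with $|a_0|<11.5$ and $|\alpha_0|<2$.

Let $a=\pm\rho\pm\rho i$, and let $\alpha$ be rational with $|\alpha|=\sqrt{37}$. The map

$$z\mapsto a+\alpha+\frac{\alpha}{1+6i}(z-2)$$

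is an isometry. By (2.2) it sends $p+q$ to $a+\alpha\omega'$. It sends each input to a point $a_1+\alpha_1\omega$ or $a_1+\alpha_1\bar\omega$ with $|a_1-a|<\sqrt{37}+13.5<20$ and $|\alpha_1|<2$. Lemma 2.2 pins these points, and the image of the table then pins $a+\alpha\omega'$.

The numbers $-1+6i$ and $(137-66i)/25$ both have modulus $\sqrt{37}$. The number $2+2i$ lies on the segment between them, at distances 5 and 29/5. So Lemma 2.1 pins $a+(2+2i)\omega'$. Multiplying these three numbers by powers of i gives the other corners. A frame is symmetric about the real axis, so the mirror image of the construction gives the points with $\bar\omega'$.

Apart from the integer $\rho$, only a fixed finite set of rational constants has entered the bounds. Q.E.D.

Start from $\omega_0=(15+8i)/17$, for which $\tau_0=1/4$, and define $\omega_j=e^{i\theta_j}$ by $\theta_{j+1}=\psi(\theta_j)$. By (2.1), $0<\tau_{j+1}\le\tau_j^2/5$, where $\tau_j=\tan(\theta_j/2)$. Hence

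$$0<\theta_j\le2\cdot4^{-2^j}. \tag{2.4}$$

**Theorem 2.1.** For every $J\ge1$ there is a taut system with $O(J)$ facilities and constraints that pins a frame of size at least 20 for each of $\omega_0,\dots,\omega_J$. Its data are $O(J)$ in absolute value, and their denominators divide an absolute constant. It can be written down in time polynomial in J.

Proof: Place old facilities on a frame of size $20(J+1)$ for $\omega_0$, and apply Lemma 2.3 J times. The numbers $\omega_1,\dots,\omega_J$ need not be computed. Q.E.D.

## 3. Reduction of Convex Quadratic Inequalities

Squaring its constraints shows that (P2) is a special case of the following problem.

(P3) Given convex polynomials $f_1,\dots,f_r$ of degree at most two with rational coefficients, decide whether some real vector x satisfies $f_k(x)\le0$ for all k.

We now prove the converse reduction, beginning with a normal form. Symmetric Gaussian elimination writes the quadratic part of each $f_k$ as a positive rational combination of squares of rational linear forms. For each such form $\ell$, introduce two variables $s,s'$, replace $\ell^2$ by $s'$, and require $\pm\ell\le s$, $-s\le0$ and $s^2\le s'$.

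Next clear denominators in the linear inequalities. Build their coefficients and sums by repeated doubling and addition, with a new variable for each intermediate result. Writing each equation as two inequalities, we obtain an equivalent system of polynomial size.

(P4) The linear inequalities, called *rows*, have the form $\sum\pm x_j\le b$, with at most three terms and $b\in\{0,1,-1\}$. Terms may repeat. In addition, $x_j^2\le x_k$ for certain disjoint pairs $(j,k)$, and $-x_j\le0$ is a row for each such pair.

Let $\Sigma(\delta)$ denote (P4) with the right side of each row increased by $\delta$.

**Lemma 3.1.** One can compute an integer K, bounded by a polynomial in the length of (P4), such that $R=2^{2^K}$ has the following properties. If (P4) is feasible, it has a solution with all $|x_j|\le R$. If (P4) is infeasible, so is $\Sigma(1/R)$.

Proof: We use two known results.

(a) A linear function bounded below on a nonempty set defined by finitely many convex quadratic inequalities attains its minimum there [12].

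(b) Consider a system of quadratic inequalities with integer coefficients and encoding length L. If it is feasible, it has a solution of norm at most $2^{2^{\mathrm{poly}(L)}}$. The projection of its solution set on a coordinate axis is described by the signs of integer polynomials whose coefficients have at most $2^{\mathrm{poly}(L)}$ bits [2].

The first assertion follows from (b). Suppose (P4) is infeasible. The system $\Sigma(\delta)$ is feasible for $\delta=1$, with $x=0$. By (a), the set of $\delta\ge0$ for which it is feasible is an interval $[\delta^*,\infty)$ with $\delta^*>0$. Its endpoint is a root of one of the nonzero polynomials in (b). Cauchy's bound on nonzero roots gives $\delta^*>2^{-2^{\mathrm{poly}(L)}}$. Q.E.D.

We represent numbers by small displacements. A facility z used below has a *rest position* $z^0$ and a displacement

$$d_z=z-z^0=u_z+iv_z .$$

Old facilities have displacement zero. The numbers $3u_z$ and $4v_z$ are the *readings* of z.

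A *link* between y and z is the constraint whose bound is the distance $\ell$ between their rest positions. Let $\nu$ be the unit vector from $y^0$ to $z^0$. The link holds if and only if

$$\langle\nu,d_z-d_y\rangle+\frac{|d_z-d_y|^2}{2\ell}\le0 . \tag{3.1}$$

The first term is called the *stretch* of the link.

**Lemma 3.2.** There is an absolute constant C with the following property. Let F be a signed sum of at most twelve readings, repetitions allowed, of facilities with rest positions in $\{0,1,1+i\}$. One can add $O(1)$ facilities and links, with integer data of size $O(1)$, so that:

(a) every feasible placement satisfies $F\le0$;

(b) if the facilities occurring in F have displacements of length at most D, and $F\le-CD^2$, then the added facilities can be placed so that all added links hold.

Proof: Let F have r terms. We build a tree of links and give each link a positive *tension*, so that at rest the forces balance at every added new facility.

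Take a path $s_0,\dots,s_{r+1}$ starting at 0, whose steps are alternately $4i$ and $3+4i$. Its ends are old facilities and its other vertices are new. Give each of its links a tension equal to its length. The resulting force at $s_j$, for $1\le j\le r$, is $\pm3$.

Join $s_j$ to the facility of the j-th term by a path of axis-parallel links. Horizontal links have tension 3 and vertical links have tension 4. The first link is horizontal and balances the force at $s_j$. The last link arrives in direction $\pm1$ if the term is $\pm3u$, and in direction $\pm i$ if it is $\pm4v$. Such a path exists with four to seven links: turn left at every corner, so that all four directions occur and positive integer lengths can be chosen to reach the endpoint.

Each corner is a new facility on which the path exerts a force $\pm3\pm4i$. Balance it by a link of length 5 and tension 5 to an old facility.

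Multiply each stretch by its tension and add. The displacements of the added facilities cancel, leaving

$$\sum(\text{tension})\times(\text{stretch})=F . \tag{3.2}$$

In a feasible placement every stretch is nonpositive. This proves (a).

For (b), regard the r terms as distinct leaves. The tree has h internal vertices, each with three pairwise nonparallel links, and it has $2h+1$ links. If all leaves are at rest and all stretches vanish, then all internal displacements vanish, as one sees by working inward from the leaves. So the linear map from internal displacements to stretches has rank $2h$. Consequently (3.2) is the only restriction on the stretches.

We may thus make every stretch equal to $F/T$, where T is the total tension. The required displacements depend linearly on those of the leaves. Only finitely many trees occur, so all displacements have length at most $C_1D$ for an absolute constant $C_1$. Every link has length at least one, so (3.1) holds when $F/T\le-2C_1^2D^2$. Q.E.D.

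Put $J=K+J_0$, where $J_0$ is a sufficiently large absolute constant, and write

$$\eta=\theta_{J-1},\qquad\theta=\theta_J,\qquad\gamma=\tan\theta,\qquad\varepsilon=\tfrac{16}3\gamma^2 .$$

All constants implied by O below are absolute. We have $\gamma=O(\eta^2)$. By (2.4), the choice of $J_0$ makes $R^2\eta$ smaller than any prescribed positive constant. A variable $x_j$ will be represented by a reading $\xi_j$ close to $\varepsilon x_j$.

**Construction**

**S1.** Take the system of Theorem 2.1 for $J+1$. Use Lemma 2.2 to pin

$$1+\bar\omega_J,\qquad 1+i+i\bar\omega_J,\qquad -i\omega_{J-1},\qquad\tfrac{16}9(\omega_{J+1}-1).$$

Give the last of these the rest position 0, and let e be the sum of eight copies of its reading $4v$. By (2.1),

$$e=\tfrac{512}9\sin\theta_{J+1}=\varepsilon(1+O(\theta)).$$

**S2.** For each pair $(j,k)$ of (P4), add new facilities Q, A and B with rest positions 0, 1 and $1+i$. Impose the bound 1 between an old facility at $-1$ and Q, between Q and A, between A and $1+\bar\omega_J$, between A and B, and between B and $1+i+i\bar\omega_J$. These five constraints read

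$$\begin{aligned}u_Q+\tfrac12|d_Q|^2&\le0,\\ u_A-u_Q+\tfrac12|d_A-d_Q|^2&\le0,\\ (\gamma v_A-u_A)\cos\theta+\tfrac12|d_A|^2&\le0,\\ v_B-v_A+\tfrac12|d_B-d_A|^2&\le0,\\ -(v_B+\gamma u_B)\cos\theta+\tfrac12|d_B|^2&\le0 .\end{aligned} \tag{3.3}$$

Set $\xi_j=4v_Q$ and $\xi_k=3u_B$. For each variable in no pair, add a new facility with rest position 0 and use its reading $3u$.

**S3.** Add a new facility S with rest position 0, at distance at most 1 from $-i\omega_{J-1}$. This constraint reads

$$v_S\cos\eta-u_S\sin\eta+\tfrac12|d_S|^2\le0 . \tag{3.4}$$

Apply Lemma 3.2 to $F=3u_S-e$.

**S4.** For each row $\sum\pm x_j\le b$, apply Lemma 3.2 to $F=\sum\pm\xi_j-be-4v_S$.

**Theorem 3.1.** The constructed instance of (P2) is feasible if and only if (P4) is feasible. Hence (P3) reduces to (P2). The data of the resulting instance are polynomially bounded in absolute value, and their denominators divide an absolute constant.

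Proof: The statements on size follow from Theorem 2.1 and Lemmas 3.1 and 3.2.

Suppose a feasible placement is given, and put $x_j=\xi_j/\varepsilon$. By S3,

$$4v_S\le4u_S\tan\eta\le\tfrac43e\tan\eta=O(\varepsilon\eta).$$

By S4, every row therefore holds within an error $\delta=O(\eta)$. For each pair, (3.3) gives

$$\gamma^2u_B\ge-\gamma v_B\ge-\gamma v_A\ge-u_A\ge\tfrac12v_Q^2+\tfrac12(v_Q-v_A)^2 .$$

Thus $u_B\ge0$ and $v_A\le0$. If $v_Q\ge0$, it follows that $\gamma^2u_B\ge v_Q^2$. By the definition of $\varepsilon$, this says that $\max(x_j,0)^2\le x_k$.

The row $-x_j\le0$ gives $x_j\ge-\delta$. Replacing $x_j$ by $\max(x_j,0)$ in every pair therefore yields a solution of $\Sigma(4\delta)$. Since $4\delta\le1/R$, Lemma 3.1 shows that (P4) is feasible.

Conversely, let x solve (P4) with all $|x_j|\le R$, and put $\mu=\eta/100$. Leave the facilities of S1 at their pinned points. For a variable in no pair, use the displacement $\varepsilon x_j/3$. For a pair $(j,k)$, put $a=4x_j/3$, so that $a^2\le2R$, and set

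$$\begin{aligned}u_Q&=-\gamma^4(a^2/2+\mu),&\quad v_Q&=\gamma^2a,\\ u_A&=-\gamma^4(a^2+2\mu),& v_A&=-\gamma^3(a^2+3\mu),\\ u_B&=\tfrac{16}9\gamma^2(x_k+3\mu),& v_B&=-\gamma^3(a^2+4\mu).\end{aligned}$$

Then $\xi_j=\varepsilon x_j$, $\xi_k=\varepsilon(x_k+3\mu)$ and $u_B\ge\gamma^2(a^2+5\mu)$. Substitution shows that each of the first three left sides in (3.3) is at most

$$-\gamma^4\mu\cos\theta+O(R^2\gamma^5),$$

and that each of the last two is at most

$$-\gamma^3\mu\cos\theta+O(R^2\gamma^4).$$

These are negative, because $R^2\gamma/\mu=O(R^2\eta)$ is small.

Set $u_S=\varepsilon/6$ and $v_S=\varepsilon\eta/12$. Then (3.4) holds, and $3u_S-e\le-\varepsilon/3$. Each sum in S4 satisfies

$$F\le\varepsilon\bigl(9\mu+O(\theta)-\eta/3\bigr)\le-\varepsilon\eta/5 .$$

All facilities occurring in these sums have displacements of length at most some $D=O(R\varepsilon)$. Since $\varepsilon=O(\eta^4)$, we have $CD^2\le\varepsilon\eta/5$. Lemma 3.2(b) now places the remaining facilities. Q.E.D.

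## 4. Reduction of Arithmetic Circuits

An instance of PosSLP [1] is a program that starts from $r_0=1$ and defines each of $r_1,\dots,r_L$ as the sum, difference or product of two earlier values. The question is whether $r_L>0$.

We simulate the program on very small angles. Obtaining multiplication from the second-order term of a nonlinear function is a known device; see Miltzow and Schmiermann [14]. The new point is that convex inequalities can carry out the required operations exactly.

Say that an instance of (P3) *holds the angle* $\alpha$ if it has a unique solution and two of its variables equal $\cos\alpha$ and $\sin\alpha$.

**Lemma 4.1.** If a system holds $\alpha$ and $\beta$, it can be extended to hold $\alpha+\beta$ and $\alpha-\beta$. If $|\alpha|\le1/2$, it can be extended to hold $\psi(\alpha)$. Each extension adds $O(1)$ convex quadratic inequalities with fixed rational coefficients.

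Proof: Let y and z be complex variables with the values $e^{i\alpha}$ and $e^{i\beta}$. Add a complex variable $\zeta$ and the four inequalities

$$|y|^2+|z|^2-2\pm\mathrm{Re}(\zeta-yz)\le0,\qquad |y|^2+|z|^2-2\pm\mathrm{Im}(\zeta-yz)\le0 .$$

Their quadratic parts are nonnegative, because $|yz|\le|y|^2+|z|^2$. Hence they are convex. Since $|y|=|z|=1$, they say exactly that $\zeta=yz$. Using $\bar z$ in place of z gives the difference.

For $\psi$, let $\omega=e^{i\alpha}$ and use the notation of (2.3). Whenever $s\ne0$ and $\mathrm{Re}\,s\ge0$, the identity $s+|s|^2/s-2\,\mathrm{Re}\,s=0$ shows that 0 is in the convex hull of $s$, $1/s$ and $-1$. This applies to $s=t$ and to $s=7\omega$. By (2.3) and the proof of Lemma 2.1, p is the only $\zeta$ with

$$|\zeta|\le1,\qquad|\zeta-c_1-\tfrac{24+7i}{25}\,\omega|\le\tfrac15,\qquad|\zeta-c_2+i\bar\omega|\le5,$$

and q is the only $\zeta$ with

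$$|\zeta|\le1,\qquad|\zeta-7-\omega|\le7,\qquad|\zeta-\tfrac17-\bar\omega|\le\tfrac17 .$$

After squaring, these are convex quadratic inequalities in $\zeta$ and $\omega$ jointly. One more product gives $pq=e^{i\psi(\alpha)}$. Q.E.D.

**Theorem 4.1.** PosSLP reduces to (P3).

Proof: By (2.1), for $|\alpha|+|\beta|\le1/2$ the operation

$$\alpha*\beta=\psi(\alpha+\beta)-\psi(\alpha-\beta)$$

satisfies

$$\alpha*\beta=\tfrac38\alpha\beta+O\bigl((|\alpha|+|\beta|)^3\bigr). \tag{4.1}$$

Let $V=2^{2^L}$, which bounds every $|r_j|$. Fix $\omega_0$ by linear inequalities, and apply Lemma 4.1 J times to hold $s_0=\theta_J$. The value of J is chosen below. Define $s_{k+1}=\frac38s_k^2$.

At stage k the system will hold angles $\alpha_{k,0},\dots,\alpha_{k,k}$, where $\alpha_{k,j}$ approximates $s_kr_j$. Start with $\alpha_{0,0}=s_0$. To pass to the next stage, put

$$\alpha_{k+1,j}=\alpha_{k,j}*\alpha_{k,0}\qquad(j\le k).$$

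If $r_{k+1}=r_ar_b$, put $\alpha_{k+1,k+1}=\alpha_{k,a}*\alpha_{k,b}$. If $r_{k+1}=r_a\pm r_b$, put $\alpha_{k+1,k+1}=\alpha_{k+1,a}\pm\alpha_{k+1,b}$.

Let $E_k=\max_j|\alpha_{k,j}/s_k-r_j|$, so that $E_0=0$. Suppose $E_k\le1$ and $4Vs_0\le1/2$. Then every angle of stage k has absolute value at most $2Vs_k\le1/4$, so the operations are permitted. By (4.1),

$$E_{k+1}\le6VE_k+C_2V^3s_0$$

for an absolute constant $C_2\ge1$. By (2.4), we can choose $J=O(L)$ so that $(7V)^LC_2V^3s_0\le1/10$. Induction then gives

$$E_k\le(7V)^kC_2V^3s_0\le1/10\qquad(k\le L).$$

Finally, hold the angle $\sigma=2\alpha_{L,L}-\alpha_{L,0}$. It satisfies $|\sigma/s_L-(2r_L-1)|\le3/10$ and $|\sigma|<\pi$. Hence $\sin\sigma\ge0$ if and only if $r_L>0$. Add this condition, which is a linear inequality on one variable. The resulting system has $O(L^2)$ inequalities and is feasible exactly when $r_L>0$. Q.E.D.

## 5. Special Case

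Let (P5) denote (P1) with old facilities at $(0,0)$, $(4,0)$ and $(0,3)$, all weights equal to 0 or 1, all fixed costs zero and no distance bounds. An instance is just a graph with three marked vertices. It is to be drawn, with the marked vertices at these points, so that its longest edge is as short as possible.

**Lemma 5.1.** Consider an instance of (P2) with N facilities and constraints and with positive bounds. Suppose its data are at most M in absolute value, where $M\ge1$, and their denominators divide a fixed constant. In time polynomial in N and M, one can construct an instance of (P5) with $O(NM)$ facilities and an integer $k=O(M)$ such that the optimal value is at most $1/k$ exactly when (P2) is feasible. If (P2) is taut, so is the system defining the placements of value at most $1/k$.

Proof: Scale by a constant and translate, so that all bounds are integers and all old coordinates are positive multiples of 3. Choose $k=O(M)$ so that the old facilities lie strictly inside the triangle with vertices $(0,0)$, $(4k,0)$ and $(0,3k)$. Make these vertices the only old facilities.

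For each former old facility $(x,y)$, use Lemma 2.1 to pin $(0,y)$ on the vertical side and $(4k-4y/3,\,y)$ on the hypotenuse. Then pin $(x,y)$ between them. All bounds used are positive integers.

Next replace every bound c by a path of c unit bounds through $c-1$ new facilities. This imposes the same condition on the two ends. When the ends are at distance c, it also determines the intermediate facilities. Finally, scale by $1/k$. Give weight 1 to the constrained pairs and weight 0 to the others. Q.E.D.

**Theorem 5.1.** The decision versions of (P1) and (P5) are both polynomial-time equivalent to (P3), and all three are PosSLP-hard. For (P5) this holds even with a threshold $1/k$, where k is written in unary.

Proof: The decision version of (P5) is a case of that of (P1), which reduces to (P2) and hence to (P3). Theorem 3.1 and Lemma 5.1 reduce (P3) to (P5), with k polynomially bounded. Theorem 4.1 gives the hardness. Q.E.D.

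**Theorem 5.2.** For every $J\ge1$ there is an instance of (P5) with $n=O(J^2)$ new facilities and optimal value $1/k$, where $k=O(J)$ is an integer, such that the optimal placement is unique and rational and has a coordinate with denominator at least $2^{2^J}$.

Proof: Apply Lemma 5.1 to the system of Theorem 2.1. Tautness gives uniqueness, rationality and the optimal value.

By (2.4), the frame points $a+(2+2i)\omega_J$ and $a+(2+2i)\bar\omega_J$ are distinct and at distance at most $12\cdot4^{-2^J}$. The first frame has width at least 80 and ends up in a triangle of width 4, so the construction shrinks distances by a factor of at least 20. Two distinct rational coordinates therefore differ by at most $4^{-2^J}$. The product of their denominators is at least $4^{2^J}$. Q.E.D.

**Remark 5.1.** Three old facilities are needed for these constructions. If the old facilities are collinear, projection onto their line increases no distance. Problem (P1) is then the one-dimensional problem solved by shortest paths in [10].

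**Remark 5.2.** By projection onto the plane of the old facilities, Theorem 5.1 also holds in Euclidean space of any fixed dimension at least two.

## 6. Numerical Example

We follow the table of Lemma 2.3 for $\omega_0=(15+8i)/17$. Here

$$p=\frac{12+5i}{13},\qquad q=\frac{247-96i}{265}.$$

Positions and directions are rounded below. The bounds are exact.

| Point | Position | Bounds | Directions to the neighbors |
|---|---|---|---|
| $q$ | $(0.932,-0.362)$ | 1, 7, 1/7 | 158.8°, 6.8°, 310.7° |
| $Z_1$ | $(1.807,\ 0.217)$ | 1, 1, 7 | 158.8°, 224.3°, 6.8° |
| $Z_2$ | $(4.461,-4.245)$ | 1, 1, 1/7 | 158.8°, 61.9°, 310.7° |
| $p+q$ | $(1.855,\ 0.022)$ | 1, 1/5, 5 | 202.6°, 103.8°, 301.4° |

In no row do the three directions lie in a half-plane, so none of these facilities can move. Formula (2.2) gives

$$\omega_1=1+\frac{p+q-2}{1+6i}=\frac{3444+83i}{3445}.$$

Further stages use the same table of bounds and produce

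$$\tau_1=\frac1{83},\qquad\tau_2=\frac3{109901},\qquad\tau_3\approx1.4\times10^{-10},\qquad\tau_4\approx3.7\times10^{-21}.$$

The number of digits roughly doubles at each stage, while the system of Theorem 2.1 grows by a constant number of facilities.
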